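# A Short Proof of Bayesian Nonparametric Consistency under Length Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatjispyros, Nicoleris and Walker (2015) estimate a density from length biased data by fitting a log-normal mixture to the observations and reweighting its posterior predictive. Their theorem states that $L_1$ consistency survives the reweighting. We prove it with one application of the Cauchy–Schwarz inequality, without any appeal to convergence of the mixing measures. The proof needs fewer assumptions and gives an explicit error bound for every sample size. Two examples show that some restriction on the prior is unavoidable.

*Keywords:* Bayesian nonparametrics; Cauchy–Schwarz inequality; Length bias; Posterior consistency.

## 1. Introduction

Let $f_0$ be a density on $(0,\infty)$ with finite mean, and let $y_1,y_2,\ldots$ be independent draws from its length biased version $g_0(y)\propto y f_0(y)$. Frequentist methods for such data include the maximum likelihood estimator of Vardi (1982) and the kernel estimator of Jones (1991).

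Hatjispyros, Nicoleris and Walker (2015), henceforth HNW, put a Dirichlet process mixture prior (Lo, 1984) on the biased density. From its posterior predictive $g_n$ they form the estimate $f_n(y)\propto y^{-1}g_n(y)$. They prove that if $g_n\to g_0$ in $L_1$, then $f_n\to f_0$ in $L_1$. The obstacle is that $y^{-1}$ is unbounded, so stability results for bounded weights, such as Sprungk (2020, Theorem 8), do not apply.

The proof of HNW, the only earlier one known to us, starts by passing from convergence of the mixtures to weak convergence of their mixing measures. This step, which they state without proof, rests on identifiability of location–scale mixtures. They then deduce convergence of the normalizing constants and pointwise convergence of $y^{-1}g_n(y)$, apply Scheffé's theorem, and normalize.

We keep only the normalization, and replace everything before it by a bound on the moment of order $-2$. Controlling an unbounded function through its second moment is a standard device. See Law et al. (2015, Remark 1.31 and the lemma preceding it), and Chae et al. (2021) for its use with posterior moments. Our observation is that it suffices for this theorem.

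Section 2 sets out the model and Section 3 contains the whole proof. Section 4 examines the assumptions and Section 5 concludes. The Appendix extends the theorem to a normal base measure and is not needed for the main proof.

## 2. The model and assumptions

Write $d_1$ for the $L_1$ distance and $\mathrm{LN}(y|\mu,\sigma^2)$ for the density of $e^X$ when $X\sim \mathrm N(\mu,\sigma^2)$. As in HNW,

$$g_n(y)=\int \mathrm{LN}(y|\mu,\sigma^2)\,dP_n(\mu,\sigma^2),\qquad n\ge 0,$$

where $P_0$ is the true mixing measure and $P_n$, for $n\geq1$, is the posterior mean of the random one. Put

$$c_n=\int_0^\infty y^{-1}g_n(y)\,dy,\qquad f_n(y)=c_n^{-1}y^{-1}g_n(y),\qquad n\ge 0.$$

In the course of their proof, HNW assume that the prior and $P_0$, and therefore all the $P_n$, are confined to $|\mu|\le M$ and $\underline\sigma<\sigma<\overline\sigma$. We need only two of these four bounds:

$$P_n(\mu\ge -M,\ \sigma\le\overline\sigma)=1\quad\text{for all } n\ge0. \tag{1}$$

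## 3. Consistency of the debiased density

**Theorem.** *Assume (1) and let $K=\exp\{2M+2\overline\sigma^2\}$. Then, for every $n$,*

$$d_1(f_n,f_0)\le \frac{2}{c_0}\sqrt{2K\,d_1(g_n,g_0)}.$$

*In particular, if $d_1(g_n,g_0)\to0$ a.s., then $d_1(f_n,f_0)\to 0$ a.s.*

**Proof.** Since $\int y^{-2}\,\mathrm{LN}(y|\mu,\sigma^2)\,dy=\exp\{-2\mu+2\sigma^2\}$, condition (1) gives $\int y^{-2}g_n\,dy\le K$ for all $n\ge0$, and hence also $0<c_n<\infty$. In the identity

$$c_0(f_n-f_0)=y^{-1}(g_n-g_0)-(c_n-c_0)f_n,$$

each term on the right has $L_1$ norm at most $\int y^{-1}|g_n-g_0|\,dy$. Thus

$$d_1(f_n,f_0)\le \frac{2}{c_0}\int y^{-1}|g_n-g_0|\,dy. \tag{2}$$

By the Cauchy–Schwarz inequality and $|g_n-g_0|\le g_n+g_0$,

$$\left(\int y^{-1}|g_n-g_0|\,dy\right)^2\le\int y^{-2}(g_n+g_0)\,dy\,\int|g_n-g_0|\,dy\le 2K\,d_1(g_n,g_0).\qquad\blacksquare$$

## 4. Illustrations

### 4.1 Examples

The parameter bounds of HNW appear in their proof and not in their statement. The following examples show that they cannot simply be omitted.

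**Example 1.** *The conclusion can fail.* We send a vanishing mass to a remote location, as in the examples of Chae et al. (2021). Take $g_0=\mathrm{LN}(\cdot|0,1)$ and give prior probability $2^{-k}$ to

$$h_k=(1-e^{-k})\,g_0+e^{-k}\,\mathrm{LN}(\cdot|-k,1),\qquad k\ge1.$$

Let $\pi_n(k)$ be the posterior probability of $h_k$. The divergences $D_k=\int g_0\log(g_0/h_k)\,dy$ satisfy $0<D_k\le-\log(1-e^{-k})$, so for each $k$ there is a $j$ with $D_j<D_k$. By the strong law of large numbers,

$$n^{-1}\log\{\pi_n(k)/\pi_n(j)\}\to D_j-D_k<0\quad\text{a.s.}$$

So, almost surely, $\pi_n(k)\to0$ for every $k$, and $\epsilon_n=\sum_k\pi_n(k)e^{-k}\to0$. Consequently $d_1(g_n,g_0)\le2\epsilon_n\to0$.

However, $\int y^{-1}\mathrm{LN}(y|-k,1)\,dy=e^kc_0$, so $c_n=(2-\epsilon_n)c_0\to2c_0$. As $y^{-1}$ is bounded on $(1,\infty)$, it follows that $\int_1^\infty f_n\,dy\to\frac12\int_1^\infty f_0\,dy$. Hence $f_n$ is inconsistent.

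**Example 2.** *The estimate can fail to exist.* The model that HNW propose for computation is

$$y_i|\mu_i,\lambda\stackrel{\rm ind}{\sim}\mathrm{LN}(\mu_i,\lambda^{-1}),\qquad \mu_i|P\stackrel{\rm iid}{\sim}P,\qquad P\sim\mathrm{DP}\big(\alpha,\mathrm N(0,s^{-1})\big), \tag{3}$$

with $\lambda\sim\mathrm{Ga}(a,b)$ independent of $P$. The posterior density of $\lambda$ is proportional to

$$\lambda^{a-1+n/2}e^{-b\lambda}\;\mathrm E\exp\Big\{-\frac\lambda2\sum_{i=1}^n(\log y_i-\mu_i)^2\Big\}.$$

Here the expectation is over the prior of the $\mu_i$, and it tends to $1$ as $\lambda\to0$. The posterior density is therefore of polynomial order at the origin. With probability $\alpha/(\alpha+n)$ the next location is a fresh draw from $\mathrm N(0,s^{-1})$, so

$$c_n\ge\frac{\alpha}{\alpha+n}\,e^{1/(2s)}\,\mathrm E\big[e^{1/(2\lambda)}\,\big|\,y_1,\ldots,y_n\big]=\infty.$$

### 4.2 Remarks

- The true density need not be assumed to be a mixture. Suppose (1) holds for $n\geq1$ and $d_1(g_n,g_0)\to0$. Then $\int\min\{y^{-2},L\}\,g_0\,dy=\lim_n\int\min\{y^{-2},L\}\,g_n\,dy\le K$ for every $L$. Letting $L\to\infty$ gives $\int y^{-2}g_0\,dy\le K$, which is all the proof asks of $g_0$.

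- The kernel enters only through one moment. For any weight function $w>0$, the same proof applies to $f_n\propto g_n/w$, provided $\int w^{-2}g_n\,dy\le K$ for all $n\ge0$.

## 5. Discussion

The theorem of HNW follows from a deterministic inequality: debiasing is Hölder continuous in $L_1$ on any class of densities with bounded moments of order $-2$. Identifiability, weak convergence and Scheffé's theorem are not needed, and neither is an upper bound on $\mu$ or a lower bound on $\sigma$. The inequality also turns a rate $\delta_n$ for $g_n$ into a rate $\delta_n^{1/2}$ for $f_n$.

As in HNW, consistency of $g_n$ is a hypothesis. After taking logarithms it is a question about normal mixtures, for which see Lijoi et al. (2005) and Bariletto and Walker (2026).

## Appendix: Asymptotics with a normal base measure

Example 2 shows that small values of $\lambda$ must be controlled in model (3). Once they are excluded, no bound on the locations is needed, and $g_0$ need only be such that $f_0$ exists. This admits the density $\mathrm{Ga}(2,0.5)$ simulated in HNW, whose moment of order $-2$ is infinite.

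**Proposition.** *In model (3), let $\lambda$ be independent of $P$, with any prior on $[\overline\sigma^{-2},\infty)$. Let the data be i.i.d. from any density $g_0$ with $c_0<\infty$. Then every $c_n$ is finite, and $d_1(g_n,g_0)\to0$ a.s. implies $d_1(f_n,f_0)\to0$ a.s.*

**Proof.** Put $x_i=\log y_i$ and $\tau^2=\overline\sigma^2+s^{-1}$. For $L\geq0$ and a standard normal $Z$ independent of the data, define the nonnegative convex function

$$\psi_L(t)=\mathrm E\,(e^{-t-\tau Z}-L)_+.$$

If $X\sim\mathrm N(t,v)$ with $0\le v\le\tau^2$, then adding independent $\mathrm N(0,\tau^2-v)$ noise and applying Jensen's inequality gives

$$\mathrm E\,(e^{-X}-L)_+\le\psi_L(t). \tag{4}$$

Condition on $y_1,\ldots,y_n$, on $\lambda$, and on the partition of $\{1,\ldots,n\}$ defined by ties among the $\mu_i$. By the Pólya urn scheme (Blackwell and MacQueen, 1973), the next location is fresh with probability $\alpha/(\alpha+n)$, and equals that of a given block $C$ of size $m$ with probability $m/(\alpha+n)$.

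In the first case the predictive law of $x_{n+1}$ is $\mathrm N(0,\lambda^{-1}+s^{-1})$. In the second case, by normal conjugacy, it is

$$\mathrm N\Big(\frac{\lambda\sum_{i\in C}x_i}{s+m\lambda},\ \frac1\lambda+\frac1{s+m\lambda}\Big).$$

Both variances are at most $\tau^2$. The second mean is a convex combination of $0$ and the $x_i$, $i\in C$, in which each $x_i$ has weight at most $1/m$. So the value of $\psi_L$ there is at most $\psi_L(0)+m^{-1}\sum_{i\in C}\psi_L(x_i)$.

Applying (4) and summing over the cases gives a bound that involves neither $\lambda$ nor the partition. Averaging over both, we obtain

$$\int(y^{-1}-L)_+\,g_n\,dy\le\psi_L(0)+\frac1n\sum_{i=1}^n\psi_L(x_i).$$

The case $L=0$ shows that $c_n<\infty$. Also, (4) with $v=0$ gives $\int(y^{-1}-L)_+\,g_0\,dy\le\mathrm E\,\psi_L(x_1)$.

Now use $y^{-1}\le L+(y^{-1}-L)_+$, the consistency of $g_n$ and the strong law of large numbers. Almost surely, for every integer $L\ge 0$,

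$$\limsup_{n\to\infty}\int y^{-1}|g_n-g_0|\,dy\le\psi_L(0)+2\,\mathrm E\,\psi_L(x_1).$$

Since $\mathrm E\,e^{-x_1-\tau Z}=c_0e^{\tau^2/2}<\infty$, the right side is finite and tends to $0$ as $L\to\infty$, by dominated convergence. Inequality (2), which requires only that $c_0$ and $c_n$ be finite, completes the proof. $\blacksquare$

## References

Bariletto, N. and Walker, S.G. Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389 (2026).

Blackwell, D. and MacQueen, J.B. Ferguson distributions via Pólya urn schemes. *Annals of Statistics* **1**, 353–355 (1973).

Chae, M., De Blasi, P. and Walker, S.G. Posterior asymptotics in Wasserstein metrics on the real line. *Electronic Journal of Statistics* **15** (2021). arXiv:2003.05599.

Hatjispyros, S.J., Nicoleris, T. and Walker, S.G. Bayesian nonparametric density estimation under length bias. arXiv:1510.06307 (2015).

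Jones, M.C. Kernel density estimation for length biased data. *Biometrika* **78**, 511–519 (1991).

Law, K.J.H., Stuart, A.M. and Zygalakis, K.C. *Data Assimilation: A Mathematical Introduction.* Springer (2015). Numbering as in arXiv:1506.07825.

Lijoi, A., Prünster, I. and Walker, S.G. On consistency of nonparametric normal mixtures for Bayesian density estimation. *Journal of the American Statistical Association* **100**, 1292–1296 (2005).

Lo, A.Y. On a class of Bayesian nonparametric estimates: I. Density estimates. *Annals of Statistics* **12**, 351–357 (1984).

Sprungk, B. On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems* **36** (2020). Numbering as in arXiv:1906.07120.

Vardi, Y. Nonparametric estimation in the presence of length bias. *Annals of Statistics* **10**, 616–620 (1982).
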